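\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,enumitem}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cc}{\mathfrak c}
\DeclareMathOperator{\type}{type}
\journal{}

\begin{document}

\begin{frontmatter}

\title{Pure-strategy equilibria in large games with measurable preferences: nowhere equivalence, Maharam types, and independence from ZFC}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize the agent spaces on which large games have pure-strategy equilibria when preferences depend on the joint distribution of agents and actions. As in Schmeidler's original model, measurability is required of preferences and not of utility levels. The action space is compact metric and infinite; two actions suffice when characteristics and strategies use the same $\sigma$-algebra. For continuous preferences, existence in all games is equivalent to nowhere equivalence, whether or not the $\sigma$-algebras are countably generated. For continuous utilities, it is equivalent to a weaker condition that compares a Maharam type with the sizes of point-countable families of nonnull sets. In ZFC this condition holds on some saturated spaces and fails on others with the same measure algebra. Whether it holds on $\{0,1\}^{\cc}$, or on some Loeb counting space built from an ultrafilter on $\mathbb N$, is independent of ZFC. Finally, every atomless space carries a two-action game, with continuous preferences depending on the whole profile, in which more than $99$ percent of the agents want to deviate from each pure profile.
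\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper asks which agent spaces guarantee a pure-strategy equilibrium when agents care about who takes which action. The question starts with Schmeidler \cite{Sch}. In his model there are finitely many actions, each agent's utility is weakly continuous in the entire strategy profile, and the agents who prefer one action to another form a measurable set. On the Lebesgue interval he obtains a mixed equilibrium in general and a pure one in the anonymous case, and he shows by example that pure equilibria can fail to exist without anonymity. Anonymous games with uncountably many actions can fail in the same way \cite{RSY,KRS}. That failure is removed by enriching the agent space: Loeb spaces suffice \cite{KhS}, and saturation is the exact requirement \cite{KS}, also in the presence of Polish traits \cite{KRSY}.

A second approach uses a $\sigma$-algebra $\cF$ for characteristics and a larger one $\cT$ for strategies. When $\cF$ is countably generated, equilibrium existence is characterized by nowhere equivalence of $\cT$ to $\cF$; see \cite{HSS,HS} for games and \cite{HSWY} for economies with social types. Otsuka \cite{Ots} removes countable generation from the underlying theory of conditional distributions. He deduces that nowhere equivalence is sufficient in \emph{semi-anonymous} games, where payoffs depend on the joint distribution of agents and actions, and he leaves the converse open \cite[Remark~4]{Ots}. The earlier necessity proofs do not settle it, because their counterexamples acquire pure equilibria on saturated spaces.

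We give two characterizations, neither of which assumes countable generation. In both, preferences are measurable and the action space is compact metric. For necessity the action space is infinite, or it has at least two points and $\cF=\cT$.
\begin{enumerate}
\item All semi-anonymous games with \emph{continuous preferences} have pure equilibria if and only if $\cT$ is nowhere equivalent to $\cF$ (Theorem~\ref{th:NE}). In particular, no agent space is rich enough when $\cF=\cT$.
\item Suppose that nowhere equivalence fails, and let $\kappa$ be the least Maharam type of a nonnull set on which $\cT$ and $\cF$ agree. All semi-anonymous games with \emph{continuous utilities} have pure equilibria if and only if, among any $\kappa$ nonnull sets in $\cF$, uncountably many share a point (Theorem~\ref{th:S}).
\end{enumerate}
The first result is the converse sought in \cite{Ots}, for a larger class of games. The second shows that the converse fails for the class used there (Remark~\ref{rem:open}). It also determines all the atomless spaces on which Schmeidler's general existence theorem, under his own hypotheses, holds in pure strategies.

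We apply the second result to the usual agent spaces, with $\cF=\cT$. Anonymity can be dropped on Loeb counting spaces in a $\cc^+$-saturated universe, where $\cc=2^{\aleph_0}$. However, saturation of the probability space does not suffice, and neither does any lower bound on its Maharam types. Existence is not even determined by the measure algebra. For Loeb counting spaces built from ultrafilters on $\mathbb N$, existence always fails under the continuum hypothesis (CH), while it holds for a suitable ultrafilter under Martin's axiom (MA) and $\neg$CH.

Nonexistence can also be robust. With $\cF=\cT$, two actions and continuous preferences, the mass of agents who want to deviate can be kept arbitrarily close to one at all pure profiles. With $\cF$ countably generated and infinitely many actions, the worst-case mass is exactly the measure of the part of the population on which nowhere equivalence fails (Theorem~\ref{th:robust}).

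Section~\ref{sec:basics} collects notation and known tools. Section~\ref{sec:main} defines the games and states the characterizations. Section~\ref{sec:appl} treats particular agent spaces and approximate equilibria. The characterizations are proved in Section~\ref{sec:proof}.

\section{Basics}\label{sec:basics}

The agent space $(T,\cT,\lambda)$ is a complete atomless probability space, $\cF\subseteq\cT$ is a $\sigma$-algebra, and $\overline\cF\subseteq\cT$ is its completion for $\lambda|_\cF$. For a nonnull $D\in\cT$, we write $\cF^D$ and $\cT^D$ for the traces on $D$, and $\lambda^D$ for the normalized restriction of $\lambda$. A $\sigma$-algebra is \emph{countably generated} if countably many sets generate it up to null sets. The action space $(A,d)$ is a compact metric space with at least two points.

Let $\cR$ be the set of $\cF$-measurable transition probabilities $\rho:t\mapsto\rho_t$ from $T$ to $A$, identified when they agree a.e. It carries the weak topology generated by the functionals
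\[
I_\varphi(\rho):=\int_T\int_A\varphi(t,a)\,\rho_t(da)\,d\lambda(t),
\]
where $\varphi$ is bounded and Carath\'eodory, that is, $\cF$-measurable in $t$ and continuous in $a$. A \emph{pure profile} is a $\cT$-measurable map $f:T\to A$. Its regular conditional distribution $\mu^{f|\cF}\in\cR$ is the disintegration of the joint distribution of $(\mathrm{id}_T,f)$ on $\cF\otimes\cB(A)$. Thus
\begin{equation}\label{eq:int}
I_\varphi(\mu^{f|\cF})=\int_T\varphi(t,f(t))\,d\lambda(t)
\end{equation}
for every bounded $\cF\otimes\cB(A)$-measurable $\varphi$; see \cite[Lemma~8]{Ots}. If $\cF=\cT$, then $\mu^{f|\cF}_t=\delta_{f(t)}$.

\begin{definition}
A nonnull $D\in\cT$ is an \emph{$\cF$-atom} if every member of $\cT^D$ differs from a member of $\cF^D$ by a null set. We say that $\cT$ is \emph{nowhere equivalent} to $\cF$ if there is no $\cF$-atom \cite{HSS}.
\end{definition}

A nonnull measurable subset of an $\cF$-atom is an $\cF$-atom. A maximal disjoint family of $\cF$-atoms is countable. We denote its union by $T_1$ and put $T_0:=T\setminus T_1$. Then $T_0$ contains no $\cF$-atom, while every nonnull measurable subset of $T_1$ contains one. These properties determine $T_1$ up to a null set.

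The \emph{Maharam type} $\type(D)$ of a nonnull $D\in\cT$ is the cardinality of an orthonormal basis of $L^2(D,\cT^D,\lambda^D)$. It is infinite and increases with $D$. If $\theta$ is infinite and $\theta$ sets generate $\cT^D$ up to null sets, then $\type(D)\le\theta$.

\begin{definition}
If there is an $\cF$-atom, put
\[
\kappa:=\min\{\type(D): D\text{ is an }\cF\text{-atom}\}.
\]
An indexed family $(E_\xi)$ of subsets of $T$ is \emph{point-countable} if $\{\xi:t\in E_\xi\}$ is countable for every $t\in T$.
\end{definition}

When $\cF=\cT$, every nonnull set is an $\cF$-atom, and the space is \emph{saturated} exactly when $\kappa$ is uncountable \cite{HK,KS}.

We need two known facts. Part (a) below is \cite[Theorem~1]{Ots}, which builds on \cite{Mah,HK}. Part (b) is \cite[Lemma~4.22]{Kal} followed by Fubini's theorem. ``Uniform'' always means uniformly distributed on $[0,1]$.

\begin{lemma}\label{lem:rand}
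Let $\cG\subseteq\cH\subseteq\cT$ be $\sigma$-algebras.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $\cT$ is nowhere equivalent to $\cH$, there is a uniform random variable independent of $\cH$.
\item For a $\cG$-measurable transition probability $\rho$ there is a $\cG\otimes\cB([0,1])$-measurable $\Phi:T\times[0,1]\to A$ such that $\Phi(t,\cdot)$ maps Lebesgue measure to $\rho_t$ for each $t$. If $U$ is uniform and independent of $\cH$, then $f(t):=\Phi(t,U(t))$ satisfies $\mu^{f|\cH}=\rho$.
\end{enumerate}
\end{lemma}

We also use this lemma on restricted spaces $(D,\cT^D,\lambda^D)$. The next lemma is standard as well.

\begin{lemma}\label{lem:top}
The space $\cR$ is affinely homeomorphic to a weakly compact convex subset of a Hilbert space. Its topology is generated by the $I_\varphi$ with $\varphi(t,a)=g(t)c(a)$, where $g\in L^\infty(\cF)$ and $c\in C(A)$. Sequentially closed subsets of $\cR\times\cR$ are closed. If $\cF$ is countably generated, then $\cR$ is metrizable.
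\end{lemma}

\begin{proof}
The space $\cR$ is compact \cite[Theorem~2.3]{Bal88}. The stated functionals separate its points, so they generate its topology. Let $(c_k)$ be dense in the unit ball of $C(A)$. The map $\rho\mapsto(2^{-k}\int c_k\,d\rho_t)_k$ into $L^2(\cF;\ell^2)$ is affine, bounded, injective and weakly continuous, hence an embedding. The last two assertions follow, respectively, from the Eberlein--\v Smulian theorem and from the separability of $L^2(\cF;\ell^2)$ for countably generated $\cF$.
\end{proof}

\section{Equilibria of semi-anonymous games}\label{sec:main}

A \emph{game} assigns to each $t\in T$ and $\rho\in\cR$ a complete and transitive preference relation $\succsim_{t,\rho}$ on $A$. We consider three conditions.
\begin{description}
\item[M] For each $\rho$, the set $\{(t,a,b):a\succsim_{t,\rho}b\}$ belongs to $\cF\otimes\cB(A\times A)$.
\item[C] For each $t$, the set $\{(a,b,\rho):a\succsim_{t,\rho}b\}$ is closed.
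\item[U] For each $t$, there is a continuous $u_t:A\times\cR\to\mathbb R$ such that $u_t(\cdot,\rho)$ represents $\succsim_{t,\rho}$ for every $\rho$.
\end{description}

\begin{definition}
An \emph{ordinal game} is a game satisfying M and C. A \emph{Schmeidler game} is a game satisfying M and U. Put
\[
B(t,\rho):=\{a\in A: a\succsim_{t,\rho}b\text{ for all }b\in A\}.
\]
A \emph{mixed equilibrium} is a $\rho\in\cR$ with $\rho_t(B(t,\rho))=1$ a.e. A \emph{pure equilibrium} is a pure profile $f$ with $f(t)\in B(t,\mu^{f|\cF})$ a.e.
\end{definition}

Every Schmeidler game is an ordinal game. For the Lebesgue interval with $\cF=\cT$ and finite $A$, conditions U and M are the hypotheses of \cite[Theorem~1]{Sch}. The games of \cite[Section~4]{Ots} are Schmeidler games, since the joint distribution of traits and actions is a continuous function of $\mu^{f|\cF}$.

In an ordinal game $B(t,\rho)$ is nonempty by compactness, and $B(t,\cdot)$ has a closed graph. The graph of $B(\cdot,\rho)$ lies in $\cF\otimes\cB(A)$, because it suffices to let $b$ run through a countable dense set. By \eqref{eq:int}, a pure profile $f$ is an equilibrium if and only if $\mu^{f|\cF}$ is a mixed equilibrium.

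Mixed equilibria exist by Schmeidler's argument; see also \cite{Bal99}. We give the proof because $\cR$ need not be metrizable.

\begin{lemma}\label{lem:mixed}
Every ordinal game has a mixed equilibrium.
\end{lemma}

\begin{proof}
Let $\Gamma(\rho):=\{\nu\in\cR:\nu_t(B(t,\rho))=1\text{ a.e.}\}$. This set is convex, and it is nonempty by the measurable selection theorem \cite[Theorem~III.22]{CV}. Suppose that a sequence $(\rho^n,\nu^n)$ with $\nu^n\in\Gamma(\rho^n)$ converges to $(\rho,\nu)$.

The function $\varphi(t,a):=d(a,B(t,\rho))$ is continuous in $a$. It is $\overline\cF$-measurable in $t$ by the projection theorem \cite[Theorem~III.23]{CV}. After it is set to zero for $t$ in a suitable null set of $\cF$, it is Carath\'eodory. Since $A$ is compact and $B(t,\cdot)$ has a closed graph, $\max_{a\in B(t,\rho^n)}\varphi(t,a)\to0$ for every $t$. Hence $\int\varphi(t,a)\,\nu^n_t(da)\to0$ a.e., and
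\[
I_\varphi(\nu)=\lim_n I_\varphi(\nu^n)=0.
\]
So $\nu\in\Gamma(\rho)$. By Lemma~\ref{lem:top}, $\Gamma$ has a closed graph, and the Kakutani--Fan--Glicksberg theorem gives a fixed point.
\end{proof}

The next two theorems are our main results.

\begin{theorem}\label{th:NE}
Fix $A$, and assume that $A$ is infinite or that $\cF=\cT$. Every ordinal game has a pure equilibrium if and only if $\cT$ is nowhere equivalent to $\cF$.
\end{theorem}

Under nowhere equivalence, this covers Schmeidler games too. The second theorem treats all other pairs $(\cT,\cF)$.

\begin{theorem}\label{th:S}
Fix $A$, and assume that $A$ is infinite or that $\cF=\cT$. If there is an $\cF$-atom, then S1--S3 are equivalent.
\begin{description}
\item[S1] Every Schmeidler game has a pure equilibrium.
\item[S2] For every Schmeidler game, every mixed equilibrium $\rho$ and every countably generated $\cG\subseteq\cF$, there is a pure equilibrium $f$ with $B(t,\mu^{f|\cF})=B(t,\rho)$ a.e.\ and
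\[
\lambda(C\cap f^{-1}(W))=\int_C\rho_t(W)\,d\lambda(t)\qquad(C\in\cG,\ W\in\cB(A)).
\]
\item[S3] No family $(E_\xi)_{\xi<\kappa}$ of nonnull sets in $\cF$ is point-countable.
\end{description}
\end{theorem}

\begin{proof}
Both theorems are proved in Section~\ref{sec:proof}. The sufficiency parts hold for every compact metric $A$.
\end{proof}

Condition S3 has a simple reading. A continuous utility responds to only countably many statistics of the profile, but different agents may respond to different ones. Think of $E_\xi$ as the group that watches statistic $\xi$. Then S3 says that the population cannot divide among its members the task of watching all $\kappa$ statistics of an $\cF$-atom.

\begin{remark}\label{rem:open}
The question in \cite[Remark~4]{Ots} concerns continuous payoffs that are strongly measurable for the supremum norm. For that class the converse fails: by Corollary~\ref{cor:spaces}, all Schmeidler games on $\{0,1\}^{\cc^+}$ with $\cF=\cT$ have pure equilibria. Theorem~\ref{th:NE} restores the converse by moving continuity from utilities to preferences. Remark~\ref{rem:usc} gives a version with strongly measurable payoffs.
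\end{remark}

\begin{remark}
Condition M does not ask that $t\mapsto u_t(a,\rho)$ be measurable. For uncountable $\kappa$, the utilities in our proof of S1 $\Rightarrow$ S3 need not be. We make no claim that S3 is necessary for the smaller class of games with measurable continuous utilities.
\end{remark}

\section{Applications}\label{sec:appl}

\subsection{Saturated spaces and Loeb spaces}

In this subsection $\cF=\cT$. We say that the agent space has the \emph{pure-equilibrium property} if S1 holds. By Theorem~\ref{th:S}, this does not depend on $A$.

A \emph{Loeb counting space} is the Loeb space of the normalized counting measure on an infinite hyperfinite set. A nonstandard universe is \emph{$\theta$-saturated} if every family of fewer than $\theta$ internal sets with the finite intersection property has a common point. We give $\{0,1\}^I$, for infinite $I$, the completed fair-coin product measure. This is a Radon measure, and each of its nonnull sets has type $|I|$ \cite{Fre}.

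The following facts on precalibers are known; see \cite{DP} for a general study.

\begin{lemma}\label{lem:cal}
Every family of $\cc^+$ nonnull measurable sets has an uncountable subfamily with the finite intersection property. Under MA and $\neg$CH, so does every family of $\aleph_1$ such sets.
\end{lemma}

\begin{proof}
The second assertion is \cite[Lemma~II.2.23]{Kun}, applied to the Stone space of the measure algebra. For the first, we find a subfamily whose finite intersections are nonnull. By Maharam's theorem \cite{Mah}, the measure algebra embeds in that of some $\{0,1\}^I$. We may therefore assume that each set $E_\xi$ lies in $\{0,1\}^I$ and depends on a countable set $I_\xi$ of coordinates.

The $\Delta$-system lemma \cite[Theorem~II.1.6]{Kun} gives $\cc^+$ indices for which the pairwise intersections of the $I_\xi$ equal one countable set $R$. The conditional probabilities of the $E_\xi$ given the coordinates in $R$ range over at most $\cc$ functions, so $\cc^+$ of them equal the same nonzero $g$. By conditional independence, any $n$ of the corresponding sets meet in measure $\int g^n>0$.
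\end{proof}

\begin{corollary}\label{cor:spaces}
For atomless agent spaces with $\cF=\cT$, the following hold.
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item A space with the pure-equilibrium property is saturated. Under CH, it has $\kappa>\cc$.
\item Radon probability spaces with $\kappa>\cc$ have the property. So do Loeb counting spaces in a $\cc^+$-saturated universe.
\item Under MA and $\neg$CH, saturated Radon probability spaces have the property. So do Loeb counting spaces in an $\aleph_2$-saturated universe.
\item For uncountable $I$, let $\Sigma_I\subseteq\{0,1\}^I$ be the set of points with countable support, with the subspace measure. Then $\Sigma_I$ has the same measure algebra as $\{0,1\}^I$, and it does not have the property.
\end{enumerate}
\end{corollary}

\begin{proof}
(i) Countable families are point-countable, so S3 fails if $\kappa=\aleph_0$. Under CH, write $[0,1]=\{s_\eta:\eta<\omega_1\}$ and take a uniform $U$. The sets
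\begin{equation}\label{eq:CH}
E_\xi:=\{t: U(t)\neq s_\eta\text{ for all }\eta<\xi\}\qquad(\xi<\omega_1)
\end{equation}
have measure one and form a point-countable family. So S3 also fails if $\kappa=\aleph_1$.

(ii) and (iii). Let $\theta=\cc^+$ in (ii) and $\theta=\aleph_2$ in (iii). In the Radon case, take $\kappa$ nonnull sets and shrink each to a nonnull compact set. By Lemma~\ref{lem:cal}, uncountably many of these have the finite intersection property, and hence a common point. In the Loeb case, shrink to internal sets instead, and apply saturation to $\aleph_1$ of them with the finite intersection property. This proves S3 once we know that $\kappa\ge\theta$.

To check this bound, let $C\subseteq T$ be internal and nonnull. Given fewer than $\theta$ internal functions $r_\eta:C\to\{-1,1\}$, there is another one, $r$, such that
\[
\Big|\sum_{t\in C}r(t)r_\eta(t)\Big|\le |T|/k\qquad\text{for all }\eta\text{ and all standard }k\ge1.
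\]
Indeed, finitely many of these conditions are met by halving, up to one point, each cell of the finite partition generated by the $r_\eta$ involved. Saturation then meets all of them. By recursion, $L^2(C)$ contains $\theta$ orthogonal nonzero functions.

(iv) A nonnull measurable subset of $\{0,1\}^I$ contains a nonempty set that depends on countably many coordinates, and such a set meets $\Sigma_I$. So $\Sigma_I$ has outer measure one, the two measure algebras agree, and $\kappa=|I|$. Partition $I$ into $|I|$ countably infinite sets $I_\xi$. The sets
\begin{equation}\label{eq:Sigma}
E_\xi:=\{t\in\Sigma_I: t_i=1\text{ for some }i\in I_\xi\}
\end{equation}
have measure one and form a point-countable family.
\end{proof}

Taking $|I|=\cc^+$ in (ii) and (iv) gives, in ZFC, two saturated spaces with the same measure algebra of which exactly one has the property.

\begin{corollary}\label{cor:ind}
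If ZFC is consistent, each of the following statements is independent of ZFC.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item Every two-action Schmeidler game on $\{0,1\}^{\cc}$, with $\cF=\cT$, has a pure equilibrium.
\item For some nonprincipal ultrafilter on $\mathbb N$, the Loeb counting space on the ultraproduct of the sets $\{1,\dots,n\}$ has the pure-equilibrium property.
\end{enumerate}
\end{corollary}

\begin{proof}
The ultraproduct has only $\cc$ internal subsets, so all the spaces involved have type at most $\cc$. Under CH both statements are false by Corollary~\ref{cor:spaces}(i).

Assume MA and $\neg$CH. Then (a) follows from Corollary~\ref{cor:spaces}(iii). By \cite{ER}, there is an ultrafilter on $\mathbb N$ for which the ultrapower of the hereditarily finite sets is $\cc$-saturated, hence $\aleph_2$-saturated. The proof of (iii) uses saturation only for hyperfinite sets of this ultrapower, so (b) holds. Finally, both CH and MA${}+\neg$CH are consistent relative to ZFC \cite{Kun}.
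\end{proof}

\begin{remark}
Set-theoretic hypotheses have appeared before in the study of core equivalence with nonseparable commodity spaces \cite{TY,Pod}. Corollary~\ref{cor:ind} needs only two actions. In anonymous games, and in games with Polish traits and measurable payoffs, all saturated spaces behave alike \cite{KS,KRSY}.
\end{remark}

\subsection{Approximate equilibria}

We return to general $\cF$. For an ordinal game $G$, let
\[
\Delta(G):=\inf_f\ \lambda\{t: f(t)\notin B(t,\mu^{f|\cF})\},
\]
where $f$ ranges over the pure profiles. This quantity measures how many agents gain from deviating, and not how much they gain.

\begin{theorem}\label{th:robust}
\begin{enumerate}[label=\textnormal{(\roman*)}]
\item Every ordinal game satisfies $\Delta(G)\le\lambda(T_1)$.
\item If $\cF$ is countably generated and $A$ is infinite, the supremum of $\Delta(G)$ over Schmeidler games is $\lambda(T_1)$.
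\item If $\cF=\cT$ and $A$ has two points, the supremum of $\Delta(G)$ over ordinal games is $1$. The supremum over Schmeidler games is also $1$ if, in addition, there is a point-countable family of $\type(T)$ sets of measure one.
\end{enumerate}
\end{theorem}

The last hypothesis holds on the Lebesgue interval, and on $\Sigma_I$ by \eqref{eq:Sigma}. Under CH it holds on all the spaces of Corollary~\ref{cor:ind}, by \eqref{eq:CH}.

\begin{proof}
(i) We may assume $\lambda(T_0)>0$. Fix $a_1\in A$, put $p:=\lambda(T_1\mid\cF)$, and define a continuous map $L:\cR\to\cR$ by
\[
(L\nu)_t:=p(t)\delta_{a_1}+(1-p(t))\nu_t.
\]
The preferences $\succsim_{t,L\nu}$ define an ordinal game, which has a mixed equilibrium $\nu$. Lemma~\ref{lem:rand}, applied on $T_0$, gives $f:T_0\to A$ with conditional distribution $\nu$ given $\cF^{T_0}$. Put $f:=a_1$ on $T_1$. Then $\mu^{f|\cF}=L\nu$, and $f(t)\in B(t,L\nu)$ for a.e.\ $t\in T_0$.

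(ii) By (i), we may assume $\lambda(T_1)>0$. Let $0<\varepsilon<\lambda(T_1)$ and $r:=\lambda(T_1)-\varepsilon$. Choose $\cF$-atoms $D_1,\dots,D_m$ whose union has measure greater than $r$. Choose distinct actions $a_1,\dots,a_n$ with $n>m/\varepsilon$, and $\eta>0$ such that their mutual distances exceed $2\eta$.

A pure profile $f$ agrees a.e.\ on $D_i$ with an $\cF$-measurable map $g_i:T\to A$. Put
\[
\varphi_f(t,a):=\max_{i\le m}\bigl(1-d(a,g_i(t))/\eta\bigr)^+.
\]
This Carath\'eodory function has values in $[0,1]$ and satisfies
\[
I_{\varphi_f}(\mu^{f|\cF})>r,\qquad \frac1n\sum_{j=1}^n\varphi_f(t,a_j)\le\frac mn<\varepsilon\quad(t\in T).
\]
Since $\cR$ is compact metrizable, countably many of the open sets $\{I_{\varphi_f}>r\}$ cover the union of all of them. Let $\varphi_1,\varphi_2,\dots$ be the corresponding functions, and define a Schmeidler game by
\[
u_t(a,\rho):=-\sum_k w_k(\rho)\varphi_k(t,a),\qquad w_k(\rho):=2^{-k}\bigl(I_{\varphi_k}(\rho)-r\bigr)^+.
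\]

Let $f$ be pure and $\rho=\mu^{f|\cF}$. Some $w_k(\rho)$ is positive, so we can form $\psi:=\sum_kw_k(\rho)\varphi_k/\sum_kw_k(\rho)$. By \eqref{eq:int}, $\int\psi(t,f(t))\,d\lambda>r$. A best response minimizes $\psi(t,\cdot)$, so $\psi(t,f(t))<\varepsilon$ whenever $f(t)\in B(t,\rho)$. As $\psi\le1$, the remaining agents have mass at least $r-\varepsilon$. Hence $\Delta(G)\ge\lambda(T_1)-2\varepsilon$.

(iii) Write $A=\{-1,1\}$. Taking means identifies $\cR$ with $K:=\{x\in L^2(\lambda):|x|\le1\}$ in the weak topology. The set $Q$ of pure profiles is dense in $K$ by Lyapunov's theorem. On $Q$ the weak and norm topologies agree, because $\|f-g\|^2=2-2\langle f,g\rangle$.

Let $\varepsilon>0$. Metric spaces are paracompact. So there are a locally finite partition of unity $(\phi_i)$ on $Q$ and measurable $f_i:T\to A$ such that $\|f-f_i\|<\varepsilon$ whenever $\phi_i(f)>0$. Put $w_t(f):=\sum_i\phi_i(f)f_i(t)$. Each $w_t$ is continuous on $Q$, and $t\mapsto w_t(f)$ is within $\varepsilon$ of $f$ in norm. Therefore
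\begin{equation}\label{eq:cheb}
\lambda\{t:w_t(f)f(t)\le0\}<\varepsilon^2\qquad(f\in Q).
\end{equation}

Call an open set $V\subseteq K$ \emph{small} if all but finitely many $\phi_i$ vanish on $V\cap Q$. Let $O_t^\pm$ be the union of the small sets $V$ such that $\pm w_t>0$ on $V\cap Q$. These two open sets are disjoint, since $Q$ is dense. Let agent $t$ strictly prefer $-1$ on $O_t^+$, strictly prefer $1$ on $O_t^-$, and be indifferent elsewhere. Then C holds.

To check M, fix $x\in K$. If $x$ lies in no small set, all agents are indifferent. If $x$ lies in a small set $V_0$, only small subsets of $V_0$ are needed to decide whether $x\in O_t^\pm$. The answer then depends on $t$ only through finitely many values $f_i(t)$, so it is measurable.

If $f\in Q$ and $\pm w_t(f)>0$, then $f\in O_t^\pm$ by continuity and local finiteness. So every agent with $w_t(f)f(t)>0$ wants to deviate, and \eqref{eq:cheb} gives $\Delta(G)\ge1-\varepsilon^2$.

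Finally, let $(E_\xi)$ be a point-countable family of sets of measure one, indexed like an orthonormal basis $(e_\xi)$ of $L^2(\lambda)$. Fix versions of the $e_\xi$, and put $\cG_t:=\sigma(e_\xi:t\in E_\xi)$. This $\sigma$-algebra is countably generated. Hence $\pi_t:=\mathbb E[\,\cdot\mid\cG_t]$ maps $K$ continuously onto a metrizable subset $K_t$ of $K$. Choose a continuous $\psi_t$ on $K_t$ that is positive exactly on $O_t^+\cap K_t$ and negative exactly on $O_t^-\cap K_t$, and put
\[
u_t(a,x):=-a\,\psi_t(\pi_tx).
\]
Then U holds. Each $x\in K$ lies in the closed span of countably many $e_\xi$, so $\pi_tx=x$ for a.e.\ $t$. At each $x$, the new preferences therefore agree with the old ones for a.e.\ agent. Thus M holds by completeness, and $\Delta$ is unchanged.
\end{proof}

We do not know whether, for infinite $A$, the bound in (i) is sharp for every pair $(\cT,\cF)$.

\section{Proofs of Theorems~\ref{th:NE} and~\ref{th:S}}\label{sec:proof}

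\subsection{Proofs of the sufficiency parts}

\begin{proof}[Proof of sufficiency in Theorem~\ref{th:NE}]
Lemma~\ref{lem:mixed} gives a mixed equilibrium $\rho$. Lemma~\ref{lem:rand}, with $\cG=\cH=\cF$, gives a pure profile $f$ with $\mu^{f|\cF}=\rho$. This $f$ is a pure equilibrium.
\end{proof}

In Theorem~\ref{th:S}, S2 $\Rightarrow$ S1 follows from Lemma~\ref{lem:mixed}. To prove S2, we purify $\rho$ in $\kappa$ different ways and show that almost no agent notices one of them. A related comparison, of a Maharam type with the number of linear constraints, is used for Lyapunov's theorem in \cite{GP}. Here the total number of constraints is unrestricted, and we count them agent by agent.

\begin{proof}[Proof of S3 $\Rightarrow$ S2]
By S3, $\kappa$ is uncountable. Enlarge $\cG$ within $\cF$, keeping it countably generated, so that $\rho$ is $\cG$-measurable and the graph of $B(\cdot,\rho)$ lies in $\cG\otimes\cB(A)$. Let $\Phi$ be given by Lemma~\ref{lem:rand}(b).

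\emph{Step 1: the purifications.} On $(T_1,\cT^{T_1},\lambda^{T_1})$ we choose uniform variables $U_\xi$, $\xi<\kappa$, recursively, with $U_\xi$ independent of
\[
\cH_\xi:=\cG^{T_1}\vee\sigma(U_\eta:\eta<\xi).
\]
By Lemma~\ref{lem:rand}(a), this is possible if $T_1$ contains no $\cH_\xi$-atom. Such an atom would have type at most $\max(|\xi|,\aleph_0)<\kappa$. It would also contain an $\cF$-atom, contrary to the definition of $\kappa$.

If $\lambda(T_0)>0$, choose one uniform variable on $T_0$ independent of $\cF^{T_0}$, and use it to extend every $U_\xi$ to $T$. Otherwise extend by $0$. Put
\[
f_\xi(t):=\Phi(t,U_\xi(t)),\qquad \rho^\xi:=\mu^{f_\xi|\cF}.
\]
Adding the contributions of $T_0$ and $T_1$ shows that $U_\xi$ is uniform and independent of $\cG$ under $\lambda$. So $\mu^{f_\xi|\cG}=\rho$, which gives the identity in S2. By \eqref{eq:int} for $\cG$,
\begin{equation}\label{eq:sel}
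f_\xi(t)\in B(t,\rho)\quad\text{a.e.}
\end{equation}

\emph{Step 2: each neighborhood of $\rho$ contains $\rho^\xi$ for all but countably many $\xi$.} Let $\varphi(t,a)=g(t)c(a)$ be as in Lemma~\ref{lem:top}, and put
\[
z_\xi(t):=c(f_\xi(t))-\int_Ac\,d\rho_t.
\]
By Lemma~\ref{lem:rand}(b) on $T_0$, we have $\int_{T_0}gz_\xi\,d\lambda=0$. Hence
\[
I_\varphi(\rho^\xi)-I_\varphi(\rho)=\int_{T_1}gz_\xi\,d\lambda.
\]
On $T_1$, the function $z_\xi$ has conditional expectation zero given $\cH_\xi$, and $z_\eta$ is $\cH_\xi$-measurable for $\eta<\xi$. So the $z_\xi$ are pairwise orthogonal in $L^2(T_1)$. By Bessel's inequality, the last integral vanishes for all but countably many $\xi$. A basic neighborhood involves finitely many such $\varphi$, which proves the claim.

\emph{Step 3: the choice of $\xi$.} Fix $t$. Since $A$ is compact, the function
\[
\nu\longmapsto\max_{a\in A}|u_t(a,\nu)-u_t(a,\rho)|
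\]
is continuous. Its zero set is therefore a countable intersection of neighborhoods of $\rho$. By Step~2, $u_t(\cdot,\rho^\xi)=u_t(\cdot,\rho)$ for all but countably many $\xi$. Consequently the sets
\[
E_\xi:=\{t:B(t,\rho^\xi)\ne B(t,\rho)\}\qquad(\xi<\kappa)
\]
form a point-countable family. Each $E_\xi$ is the projection of the symmetric difference of two measurable graphs, so it lies in $\overline\cF$. If all of them were nonnull, they would contain nonnull sets of $\cF$, contradicting S3. Thus some $E_\xi$ is null. By \eqref{eq:sel}, the corresponding $f_\xi$ is the required equilibrium.
\end{proof}

\subsection{Proofs of the necessity parts}

Suppose that there is an $\cF$-atom. We construct a game with two groups. Agents in the first group have best responses that oscillate with a period determined by the profile, as in the examples of \cite{RSY,KRS}. This device controls only countably many statistics of their behavior, which is not enough on a saturated space. The new ingredient is a second group of \emph{monitors}, who watch all the other statistics and whose actions increase the period.

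\medskip\noindent\emph{The two groups.}
Let $D$ be an $\cF$-atom of type $\kappa$, and put $p:=\lambda(D\mid\cF)$. Choose $n\ge2$ such that $S_0:=\{p>1/n\}$ is nonnull. If $\cF=\cT$, take $n=2$. In either case there are distinct actions $a_1,\dots,a_n$; let $A_n:=\{a_1,\dots,a_n\}$. For nonnull $C\in\cF$ with $C\subseteq S_0$,
\begin{equation}\label{eq:heavy}
\lambda(C)/n<\lambda(C\cap D)\le\lambda(C).
\end{equation}
Thus $g\mapsto g\mathbf 1_D$ embeds $L^2(S_0,\cF^{S_0})$ isomorphically into $L^2(D,\cT^D)$, and the former space has dimension at most $\kappa$. Moreover, $\lambda$ is atomless on $\cF^{S_0}$. Indeed, for $C$ as above, $C\cap D$ splits into two nonnull sets of $\cT$, and a set of $\cF$ induces this splitting up to null sets.

Split $S_0$ into two nonnull sets of $\cF$. Let $S$ be either of them, and let $M:=T\setminus S$ be the set of monitors. We claim that no pure profile $f$ satisfies
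\begin{equation}\label{eq:target}
\mu^{f|\cF}_t=\frac1n\sum_{j=1}^n\delta_{a_j}\quad\text{for a.e.\ }t\in S.
\end{equation}
Otherwise $f\in A_n$ a.e.\ on $S$, so $D\cap S\cap\{f=a_j\}$ is nonnull for some $j$. Up to a null set it equals $D\cap C$ with $C\in\cF$ and $C\subseteq S$. Then $\lambda(C)/n=\lambda(C\cap\{f=a_j\})\ge\lambda(C\cap D)$, contradicting \eqref{eq:heavy}.

\medskip\noindent\emph{The statistics.}
Let $h=(h_1,\dots,h_n)$ be a continuous map from $A$ to the unit simplex of $\mathbb R^n$ with $h_j(a_j)=1$ for each $j$. For instance, take $h_j(a)$ proportional to $\prod_{i\ne j}d(a,a_i)$. Put
\[
v(a):=\sqrt{\tfrac n{n-1}}\,\bigl(h(a)-(\tfrac1n,\dots,\tfrac1n)\bigr).
\]
Then $|v(a)|\le1$ and $|v(a_j)|=1$. A probability measure on $A_n$ gives $v$ mean zero if and only if it gives equal weight to all points.

Let $H:=L^2(S,\cF^S,\lambda^S;\mathbb R^n)$ and $x_\rho(t):=\int v\,d\rho_t$. The map $\rho\mapsto x_\rho$ is continuous from $\cR$ to the unit ball of $H$ with its weak topology. Fix an $\cF^S$-measurable $\tau:S\to[0,1]$ that is uniform under $\lambda^S$. Let $H_0\subseteq H$ be the separable subspace of $\sigma(\tau)$-measurable functions, and let $P$ be the orthogonal projection onto it. Choose orthonormal bases $(g_k)_{k\ge1}$ of $H_0$ and $(e_\xi)_{\xi\in\Xi}$ of $H_0^\perp$. Here $|\Xi|\le\kappa$, and $\Xi$ may be empty.

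With $\ell(a):=d(a,a_1)$, define
\begin{align*}
N(\rho)&:=\max_{0\le s\le1}\Big|\int_{\{\tau\le s\}}x_\rho\,d\lambda^S\Big|,\\
q(\rho)&:=N(\rho)+\int_M\int_A\ell\,d\rho_t\,d\lambda(t),\\
\alpha_\xi(\rho)&:=\bigl(|\langle x_\rho,e_\xi\rangle|-N(\rho)\bigr)^+,\\
\beta(\rho)&:=\sum_{m\ge1}2^{-m}\Bigl(N(\rho)^2+\sum_{k\le m}\langle x_\rho,g_k\rangle^2-1\Bigr)^+.
\end{align*}
The integral defining $N$ is continuous in $\rho$ and $1$-Lipschitz in $s$, so $N$ is continuous. Hence all four functions are continuous. Also $0\le\alpha_\xi\le1$, and $N(\rho)=0$ if and only if $Px_\rho=0$. Since $\langle x_\rho,e_\xi\rangle^2\le1-\|Px_\rho\|^2$, we have
\begin{equation}\label{eq:disj}
\beta(\rho)>0\iff N(\rho)^2+\|Px_\rho\|^2>1\ \Longrightarrow\ \alpha_\xi(\rho)=0\text{ for all }\xi.
\end{equation}

\medskip\noindent\emph{The payoffs on $S$.}
For $t\in S$, put
\begin{equation}\label{eq:actors}
u_t(a,\rho):=q(\rho)\sum_{j=1}^nh_j(a)\cos\Bigl(\frac{2\pi\tau(t)}{q(\rho)}-\frac{2\pi j}n\Bigr)-d(a,A_n),
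\end{equation}
where the first term is $0$ if $q(\rho)=0$. That term is bounded in absolute value by $q(\rho)$, so $u_t$ is continuous. It is also $\cF$-measurable in $t$. Thus U and M hold on $S$.

\begin{lemma}\label{lem:key}
Consider an ordinal game with payoffs \eqref{eq:actors} on $S$. Suppose that for every $\rho\in\cR$:
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item if $\beta(\rho)>0$, then $B(t,\rho)=\{a_1\}$ for all $t\in M$;
\item if $\alpha_\xi(\rho)>0$ for some $\xi$, then $a_1\notin B(t,\rho)$ for a nonnull set of $t\in M$.
\end{enumerate}
Then the game has no pure equilibrium.
\end{lemma}

\begin{proof}
Let $\rho$ be a mixed equilibrium and write $q=q(\rho)$. Suppose that $q>0$. For all but countably many $s\in\mathbb R$, a unique index $j(s)$ maximizes $\cos(2\pi s/q-2\pi j/n)$. The function $j(\cdot)$ has period $q$ and takes each value on a fraction $1/n$ of each period. So $b(s):=v(a_{j(s)})$ has period $q$, has mean zero over a period, and satisfies $|b|=1$ a.e. It follows that
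\[
\Big|\int_0^sb(r)\,dr\Big|\le q/2\qquad(s\ge0).
\]
For a.e.\ $t\in S$, the unique best response is $a_{j(\tau(t))}$. Hence $x_\rho=b\circ\tau$, so that $\|Px_\rho\|=1$ and $0<N(\rho)\le q/2$. By \eqref{eq:disj}, $\beta(\rho)>0$. By (a), almost every monitor plays $a_1$. This gives $q=N(\rho)\le q/2$, a contradiction.

Therefore $q=0$. Then $N(\rho)=0$, so $Px_\rho=0$. Also $\rho_t=\delta_{a_1}$ for a.e.\ $t\in M$, so (b) forces $\alpha_\xi(\rho)=0$ for every $\xi$. As $N(\rho)=0$, this means that $\langle x_\rho,e_\xi\rangle=0$ for every $\xi$. Hence $x_\rho=0$.

At $q=0$ we have $B(t,\rho)=A_n$ on $S$. So $\rho_t$ gives weight $1/n$ to each $a_j$ for a.e.\ $t\in S$. A pure equilibrium would thus satisfy \eqref{eq:target}, which is impossible.
\end{proof}

\begin{proof}[Proof of necessity in Theorem~\ref{th:NE}]
The sets
\[
O^+:=\bigcup_{\xi\in\Xi}\{\alpha_\xi>0\},\qquad O^-:=\{\beta>0\}
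\]
are open, and they are disjoint by \eqref{eq:disj}. Let every monitor rank actions by $\ell$ when $\rho\in O^+$, rank them by $-\ell$ when $\rho\in O^-$, and be indifferent otherwise. The set of $(a,b,\rho)$ at which $a$ is strictly preferred to $b$ is
\[
\bigl(\{\ell(a)>\ell(b)\}\times O^+\bigr)\cup\bigl(\{\ell(a)<\ell(b)\}\times O^-\bigr).
\]
It is open, so C holds. Condition M holds because all monitors have the same preferences. The set $M$ is nonnull and $a_1$ is the unique minimizer of $\ell$, so Lemma~\ref{lem:key} applies.
\end{proof}

\begin{proof}[Proof of S1 $\Rightarrow$ S3]
Suppose that $(E_\xi)_{\xi<\kappa}$ is a point-countable family of nonnull sets in $\cF$. The two halves of $S_0$ are disjoint, so each $E_\xi$ has positive measure outside at least one of them. We can therefore choose the half $S$ so that $E_\xi\setminus S$ is nonnull for $\kappa$ indices $\xi$. After shrinking and relabeling, we have a point-countable family $(E_\xi)_{\xi\in\Xi}$ of nonnull $\cF$-measurable subsets of $M$.

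For $t\in M$, list the indices $\xi$ with $t\in E_\xi$ as $\xi(t,1),\xi(t,2),\dots$; the list may be finite or empty. Define
\[
w_t(\rho):=\sum_i2^{-i}\alpha_{\xi(t,i)}(\rho)-\beta(\rho),\qquad u_t(a,\rho):=w_t(\rho)\,\ell(a).
\]
The series converges uniformly, so U holds.

The preferences of $t$ at $\rho$ depend only on the sign of $w_t(\rho)$. If $\beta(\rho)>0$, then $w_t(\rho)<0$ for every $t\in M$ by \eqref{eq:disj}. If $\beta(\rho)=0$, then $w_t(\rho)\ge0$ for every $t\in M$, and
\[
\{t\in M:w_t(\rho)>0\}=\bigcup\{E_\xi:\alpha_\xi(\rho)>0\}.
\]
By Bessel's inequality this is a countable union, so it belongs to $\cF$. Thus M holds, and we have a Schmeidler game. The same description of the signs, together with \eqref{eq:disj}, gives (a) and (b) of Lemma~\ref{lem:key}. Hence the game has no pure equilibrium.
\end{proof}

\begin{remark}\label{rem:usc}
Theorem~\ref{th:NE} also holds for the following class of games. Each payoff $u_t:A\times\cR\to\mathbb R$ is bounded, upper semicontinuous, and continuous in $a$; the value $\max_au_t(a,\cdot)$ is continuous; and $t\mapsto u_t$ is $\cF$-measurable with separable range in the supremum norm.

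For sufficiency, $B$ is again nonempty-valued, with a closed graph in $\rho$ and a measurable graph in $t$, and nothing else was used. For necessity, the payoff \eqref{eq:actors} is a $2\pi$-Lipschitz function of $\tau(t)$ in the supremum norm. The monitors' preferences in the proof of Theorem~\ref{th:NE} are represented by the single upper semicontinuous function
\[
-\mathbf 1_{O^-}(\rho)\,\ell(a)-\mathbf 1_{O^+}(\rho)\bigl(\max_A\ell-\ell(a)\bigr),
\]
whose maximum over $a$ is identically zero.
\end{remark}

\end{document}
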